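\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,booktabs,cite}

\newtheorem*{keyquestion}{\bf Key Question}
\newtheorem{mechanism}{\bf Mechanism}
\newtheorem{definition}{\bf Definition}
\newtheorem{problem}{\bf Problem}
\newtheorem{example}{\bf Example}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ereq}{\varepsilon_{\mathrm{req}}}

\begin{document}

\title{Optimality of the SWAN Mechanism for Federated Learning: A Short Proof Given a Multiplier, and a Repair Without One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Incentives in federated learning (FL) must account for the fact that a new participant can either improve or degrade the shared model. The main theorem of Li, Luo, Huang, and Luo states that their SWAN mechanism attains the maximum social welfare under an error requirement, with a balanced budget whenever that welfare is positive. SWAN is defined through a Lagrange multiplier. We give a short, self-contained proof of the theorem whenever this multiplier exists and the mechanism is well defined, where attaining an optimum means making it a Nash equilibrium. The proof uses Jensen's inequality once and needs no description of the optimal participation pattern. These qualifications matter: on a four-client instance both conclusions fail for every non-negative value of the multiplier parameter, and on a two-client instance SWAN also has a suboptimal equilibrium. We then replace one term in SWAN's transfers. The resulting mechanism satisfies both conclusions on every feasible instance, in every pure Nash equilibrium, and its proof is a counting argument.
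\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) lets clients train one model together while keeping their data local. Each participant bears a private cost and changes the model's error for everyone. Li \emph{et al.}~\cite{Li26} showed that these \textbf{network effects} can reverse sign as participation grows. They also considered a platform on which clients may either train the model or buy it, and designed the Social Welfare Maximization with Application-Aware and Network Effects (SWAN) mechanism for it.

Their main result~\cite[Theorem~3]{Li26} has two conclusions. SWAN achieves the social states of maximum welfare subject to an error requirement, and it needs no subsidy when that welfare is positive. The development in~\cite{Li26} reaches this result through a four-region classification of network effects, a partition of the client types, and a characterization of optimal participation within each part. This raises the following question.

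\begin{keyquestion}
Can optimality and budget balance be proved without determining which clients participate at the optimum?
\end{keyquestion}

They can. Under SWAN, all clients who obtain the model receive the same payoff. Up to a shift and a positive scaling, this payoff lies between the Lagrangian and the Lagrangian's maximum. The two bounds meet at any maximizer of the Lagrangian, and both conclusions follow.

Our results are as follows.
\begin{itemize}
\item \emph{Short Proof for SWAN:} Theorem~\ref{T:swan} proves both conclusions for the unmodified mechanism, in both heterogeneity regimes and for any number of types. It assumes what the definition of SWAN presupposes: that the multiplier exists and that no denominator vanishes. The optimum is achieved as a Nash equilibrium that gives every client its highest possible payoff.
\item \emph{Limits of the Statement:} Read as a claim about every instance, or about every equilibrium, \cite[Theorem~3]{Li26} is false (Propositions~\ref{P:gap} and~\ref{P:two}). Those readings therefore admit no proof.
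\item \emph{Multiplier-Free Repair:} After one term in the transfers is changed, both conclusions hold on every feasible instance and in every pure Nash equilibrium (Theorem~\ref{T:target}). This proof needs no convexity and no split into regimes.
\item \emph{Network Effects:} One identity yields the other two theorems of~\cite{Li26} (Theorem~\ref{T:net}). Our mechanism proofs do not depend on it.
\end{itemize}

Section~\ref{S:rel} discusses earlier work, and Section~\ref{S:model} specifies the model. Section~\ref{S:mech} proves the three theorems. Section~\ref{S:eval} works out the two counterexamples, and Section~\ref{S:con} concludes.

\section{Related Works}\label{S:rel}
We discuss the closest FL results first, and then the classical ideas that we use.

\textbf{Mechanism Design and Network Effects in FL.} The model, SWAN, and the statements reproved here are due to Li \emph{et al.}~\cite{Li26}, whose conference paper~\cite{Li24} treats the problem without an error requirement. Hu \emph{et al.} in~\cite{Hu23} studied participation as a network effects game. Donahue and Kleinberg in~\cite{DK21} found, in a related error model, a data size threshold that separates helpful from harmful federation. Tang and Wong in~\cite{TW21} obtained efficiency and budget balance for cross-silo FL. Hasan in~\cite{Has26} used potential games for budget-feasible coalition formation, and stressed that an equilibrium need not maximize the potential.

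The only earlier proof of SWAN's optimality that we know of is the one that~\cite{Li26} defers to an online appendix, which we have not seen. Our comparison is therefore with the development in the main text of~\cite{Li26}. In contrast to it, we need neither the classification of network effects nor the participation pattern of~\cite[Proposition~1]{Li26}. No result of~\cite{Li26} or~\cite{Li24} is assumed below.

\textbf{Common Payoffs, Multipliers, and Interpolation.} Aligning each payoff with a single objective is a standard device; see Groves~\cite{Gro73}, Monderer and Shapley~\cite{MS96}, and Sandholm~\cite{San07}. Everett in~\cite{Eve63} developed multipliers over arbitrary sets and noted that they can miss a constrained optimum. The fact that a convex function lies below its multilinear interpolant on a box underlies the Edmundson--Madansky bound~\cite{Mad59}. Convexity of quadratic-over-linear functions is textbook material~\cite{BV04}. Our repair rewards a group for approaching a prescribed target, in the spirit of forcing contracts~\cite{Hol82}. We claim none of these ideas. Our contribution is their application to SWAN, together with the counterexamples.

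\section{System Model and Problem Formulation}\label{S:model}
This section recalls the setting of~\cite{Li26} and fixes the conventions that the proofs require.

\subsection{Heterogeneous Clients}
There are $N$ clients with types in $\mathcal I=\{1,\dots,I\}$. Each of the $N_i\ge1$ type-$i$ clients has data size $D_i>0$ and participation cost $C_i$, both non-decreasing in $i$. A participation pattern is a vector
\[
\bK=(K_i)_{i\in\mathcal I}\in\cS=\prod_{i\in\mathcal I}\{0,\dots,N_i\},
\]
and we write $K=\sum_iK_i$. Given feature dimension $d$, data variance $\gamma^2>0$, and client variance $\sigma^2\ge0$, the generalization error for $K>0$ is
\begin{align}
\varepsilon(\bK)&=\frac{d\gamma^2}{K^2}\sum_i\frac{K_i}{D_i}+\frac{K-1}{K}\sigma^2\nonumber\\
&=\sigma^2+\frac{\sum_i a_iK_i}{K^2},\qquad a_i=\frac{d\gamma^2}{D_i}-\sigma^2.\label{E:err}
\end{align}
The model utility $U$ is twice differentiable, with $U\ge0$, $U'\le0$, and
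\begin{equation}\label{E:curv}
(\varepsilon-\sigma^2)U''(\varepsilon)+2U'(\varepsilon)\ge0\quad\text{for }\varepsilon>\sigma^2.
\end{equation}
The same inequality is assumed in~\cite{Li26} for $\varepsilon<\sigma^2$, where we do not need it. Formula~\eqref{E:err} does not cover the empty pattern, so we set $\varepsilon(\boldsymbol0)=+\infty$, $1/\infty=0$, and $U(+\infty)=\lim_{\varepsilon\to\infty}U(\varepsilon)$.

\subsection{Model Trading and Sharing}
Each client abstains ($A$), joins the training ($J$), or buys the model ($B$). The \emph{social state} $\{\bK,\bB\}$ counts the participants and buyers of each type. The platform announces a price $p$ and rewards $r_i$ as functions of $\bK$. A type-$i$ client $n$ receives
\begin{equation}\label{E:pay}
\pi_n=\begin{cases}
0,&\text{if it plays }A,\\
U(\varepsilon)-C_i+r_i,&\text{if it plays }J,\\
U(\varepsilon)-p,&\text{if it plays }B.
\end{cases}
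\end{equation}
Throughout, an \emph{equilibrium} is a pure Nash equilibrium of this game. The social welfare is
\[
W_{\mathrm{MoTS}}(\bK,\bB)=\sum_i\big[(K_i+B_i)U(\varepsilon)-K_iC_i\big].
\]
Summing~\eqref{E:pay} over all clients shows that the platform's incentive cost is
\begin{equation}\label{E:cost}
G:=\sum_i(K_ir_i-B_ip)=\sum_n\pi_n-W_{\mathrm{MoTS}}(\bK,\bB).
\end{equation}

\subsection{Application-Aware Social Welfare Maximization}
The application requires $\varepsilon(\bK)\le\ereq<\infty$. We consider \emph{feasible} instances, in which some pattern meets this requirement. Turning an abstainer into a buyer preserves the error and adds $U(\varepsilon)\ge0$ to the welfare. The maximum welfare is therefore the value of the following problem, which is~\cite[Problem~2]{Li26}.

\begin{problem}[Optimal Social States]\label{Pb}
Maximize
\[
W(\bK)=N\,U(\varepsilon(\bK))-\sum_iC_iK_i
\]
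over $\bK\in\cS$, subject to $\varepsilon(\bK)\le\ereq$.
\end{problem}

Fix any solution $\bK^*$, and put $B_i^*=N_i-K_i^*$ and $W^*=W(\bK^*)$. We call $\{\bK^*,\bB^*\}$ an \emph{optimal social state}.

The platform is non-profit, so it seeks to make this state an equilibrium at the least cost $G\ge0$. Equilibrium payoffs are non-negative, since a client can always abstain. By~\eqref{E:cost}, any such implementation has
\begin{equation}\label{E:lower}
G\ge\max\{0,-W^*\}.
\end{equation}

\section{Mechanism Design with Network Effects}\label{S:mech}
We first treat network effects, then SWAN, and finally the repaired mechanism. The analysis of SWAN can be read without the first subsection.

\subsection{Network Effects of Client Participation}
Start from a pattern $\bK\ne\boldsymbol0$ and add clients of data size $D$ one at a time. Let $\varepsilon_m$ be the error after $m\ge0$ additions. The network effect of the next client is $\Delta_m=\varepsilon_m-\varepsilon_{m+1}$. Put
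\[
\nu=\frac{\sigma^2}{d\gamma^2},\qquad
\eta=\frac{2K+1}{K^2}\sum_i\frac{K_i}{D_i}-\frac{K+1}{K}\nu.
\]

\begin{thm}[{\cite[Theorems~1 and~2]{Li26}}]\label{T:net}
We have $\Delta_0\ge0$ if and only if $1/D\le\eta$. Moreover:
\begin{itemize}
\item if $1/D<\nu$ and $1/D\le\eta$, then $\Delta_m$ starts non-negative and is negative for all large $m$;
\item if $\nu\le1/D\le\eta$, then $\Delta_m\ge0$ for all $m$;
\item if $\eta<1/D\le\nu$, then $\Delta_m<0$ for all $m$;
\item if $\max\{\nu,\eta\}<1/D$, then $\Delta_m$ starts negative and is positive for all large $m$.
\end{itemize}
\end{thm}

\begin{proof}
Let $a=d\gamma^2(1/D-\nu)$, $b=\sum_ia_iK_i-aK$, and $x_m=1/(K+m)$. By~\eqref{E:err}, $\varepsilon_m=\sigma^2+ax_m+bx_m^2$. Hence
\[
\Delta_m=(x_m-x_{m+1})g_m,\qquad g_m=a+b(x_m+x_{m+1}),
\]
and $\Delta_m$ has the sign of $g_m$. Substitution gives
\[
g_0=\frac{K}{K+1}\,d\gamma^2\Big(\eta-\frac1D\Big).
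\]
Finally, $g_m=t_mg_0+(1-t_m)a$, where the positive weight $t_m=(x_m+x_{m+1})/(x_0+x_1)$ decreases from $1$ to the limit $0$. The four hypotheses read $a<0\le g_0$; $a,g_0\ge0$; $g_0<0$ with $a\le0$; and $g_0<0<a$. Each conclusion follows from this convex combination.
\end{proof}

\subsection{The SWAN Mechanism and Its Optimality}
\textbf{SWAN Mechanism.} Put $q(\bK)=(\varepsilon(\bK)-\sigma^2)^{-1}$. For $\lambda\ge0$, the Lagrangian used in~\cite{Li26} is
\[
L(\bK)=W(\bK)+\lambda\big[q(\bK)-(\ereq-\sigma^2)^{-1}\big].
\]
Its interpolant at the vertices $\mathcal X=\prod_i\{0,N_i\}$ is
\begin{equation}\label{E:theta}
\theta(\bK)=\sum_{\boldsymbol x\in\mathcal X}L(\boldsymbol x)\prod_i\frac{(2K_i-N_i)x_i+(N_i-K_i)N_i}{N_i^2}.
\end{equation}
Let $L_0=\min_{\cS}L$. (One may instead minimize only over the patterns that meet the error requirement. Our results hold under either reading.)

\begin{mechanism}[SWAN~\cite{Li26}]\label{M:swan}
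Let $\Phi=\theta$ if $\sigma^2\le d\gamma^2/D_I$ (low heterogeneity), and $\Phi=L$ otherwise (high heterogeneity). The transfers are
\begin{equation}\label{E:transfer}
p=U(\varepsilon)-h(\bK),\qquad r_i=C_i-U(\varepsilon)+h(\bK),
\end{equation}
where $h(\bK)=\tau[\Phi(\bK)-L_0]$. If $W^*>0$, then
\[
\tau=\frac{W^*}{N[L(\bK^*)-L_0]}.
\]
If $W^*\le0$, then $\tau>0$ is a parameter that tends to $0$.
\end{mechanism}

We call SWAN \emph{well defined} if no denominator vanishes. That is, $\sigma^2$ differs from $\ereq$ and from every $\varepsilon(\bK)$, and $L(\bK^*)>L_0$ when $W^*>0$.

In~\cite{Li26}, $\lambda$ is specified as the Lagrange multiplier of the error constraint. We give this term its standard meaning for discrete problems~\cite{Eve63}.

\begin{definition}[Lagrange Multiplier]\label{D:mult}
A number $\lambda\ge0$ is a Lagrange multiplier for $\bK^*$ if $\bK^*$ maximizes $L$ over $\cS$.
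\end{definition}

Every saddle-point multiplier has this property, and we do not require complementary slackness. If $\bK^*$ also maximizes $W$ without the constraint, then $\lambda=0$ qualifies.

\textbf{Optimality Analysis of SWAN.} The analysis rests on one pair of inequalities.

\begin{lem}\label{L:sand}
If $\lambda\ge0$ and SWAN is well defined, then
\begin{equation}\label{E:sand}
L(\bK)\le\Phi(\bK)\le\max_{\cS}L\qquad\text{for all }\bK\in\cS.
\end{equation}
\end{lem}

\begin{proof}
Only the case $\Phi=\theta$ needs an argument. Here every $a_i\ge0$. Also $a_i\ne0$, because a lone type-$i$ participant has error $\sigma^2+a_i$. On the real non-negative orthant, \eqref{E:err} thus gives
\[
q(\bK)=\max_{t\in\mathbb R}\sum_i(2t-a_it^2)K_i\ \ge0,
\]
including at $\bK=\boldsymbol0$. As a maximum of linear functions, $q$ is convex.

The function $V(z)=U(\sigma^2+1/z)$ is continuous and non-decreasing on $[0,\infty)$. It is convex because, with $\varepsilon=\sigma^2+1/z$, assumption~\eqref{E:curv} gives
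\[
V''(z)=z^{-3}\big[(\varepsilon-\sigma^2)U''(\varepsilon)+2U'(\varepsilon)\big]\ge0\quad(z>0).
\]
Hence $L$, which equals $NV(q)+\lambda q$ plus an affine function, is convex.

Let $X_1,\dots,X_I$ be independent, with $X_i=N_i$ with probability $K_i/N_i$ and $X_i=0$ otherwise. The $i$th factor in~\eqref{E:theta} is $\Pr(X_i=x_i)$, so $\theta(\bK)=\mathbb E\,L(\bX)$. Jensen's inequality gives
\[
L(\bK)=L(\mathbb E\bX)\le\mathbb E\,L(\bX)\le\max_{\cS}L.\qedhere
\]
\end{proof}

The next result is~\cite[Theorem~3]{Li26} with its presuppositions made explicit and a converse added.

\begin{thm}\label{T:swan}
Let $\lambda\ge0$, and let SWAN be well defined. If $\lambda$ is a Lagrange multiplier for $\bK^*$, then every strategy profile with the optimal social state $\{\bK^*,\bB^*\}$ has the following properties.
\begin{itemize}
\item[(i)] Each client receives the highest payoff that it can receive at any profile. In particular, the profile is an equilibrium.
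\item[(ii)] If $W^*>0$, then $G=0$. If $W^*\le0$, then $G$ tends to the lower bound $-W^*$ in~\eqref{E:lower} as $\tau\to0^+$.
\end{itemize}
Conversely, if $W^*>0$ and (i) and (ii) hold, then $\lambda$ is a Lagrange multiplier for $\bK^*$.
\end{thm}

\begin{proof}
By~\eqref{E:pay} and~\eqref{E:transfer}, an abstainer receives $0$ and every other client receives $h(\bK)$. Since $L(\bK^*)=\max_{\cS}L$, inequality~\eqref{E:sand} gives
\[
\Phi(\bK^*)=L(\bK^*)=\max_{\cS}\Phi.
\]
Thus $h(\bK^*)=\max_{\cS}h\ge0$. Nobody abstains in the optimal state, which proves (i). By~\eqref{E:cost},
\[
G=Nh(\bK^*)-W^*=N\tau[L(\bK^*)-L_0]-W^*,
\]
and the choice of $\tau$ proves (ii).

For the converse, (i) shows that $\bK^*$ maximizes $\Phi$, and $G=0$ shows that $\Phi(\bK^*)=L(\bK^*)$. Therefore $L(\bK)\le\Phi(\bK)\le L(\bK^*)$ for every $\bK\in\cS$.
\end{proof}

By (i), no coalition of clients can gain from a joint deviation either. The converse shows that, for positive welfare, the multiplier hypothesis is exactly what (i) and (ii) together require.

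\subsection{Optimality Without a Multiplier}
\textbf{Target Mechanism.} Problem~\ref{Pb} is discrete, and Section~\ref{S:eval} shows that it need not have a multiplier. However, SWAN already needs $\bK^*$ and $W^*$ in order to set $\tau$. The platform can use this information directly.

\begin{mechanism}[Target Mechanism]\label{M:target}
Use the transfers~\eqref{E:transfer} with
\[
h(\bK)=\kappa\,[N+1-\rho(\bK)],\qquad\rho(\bK)=\sum_i|K_i-K_i^*|.
\]
If $W^*>0$, then $\kappa=W^*/[N(N+1)]$. Otherwise $\kappa>0$ is a parameter that tends to $0$.
\end{mechanism}

\begin{thm}\label{T:target}
On every feasible instance, the equilibria of Mechanism~\ref{M:target} are exactly the profiles with state $\{\bK^*,\bB^*\}$. At these profiles, $G=0$ if $W^*>0$, and $G\to-W^*$ as $\kappa\to0^+$ otherwise. Every sequence of strictly improving unilateral moves has length at most $3N$.
\end{thm}

\begin{proof}
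Again, abstainers receive $0$ and all others receive $h(\bK)$. Since $\rho\le N$, we have $h>0$. In the optimal state everyone receives $\max h$, so nobody can gain by deviating. There, \eqref{E:cost} gives $G=\kappa N(N+1)-W^*$, which proves the claims on cost.

Consider any other state. If some client abstains, it gains by buying. If nobody abstains, then $K_i\ne K_i^*$ for some $i$. When $K_i<K_i^*$, a type-$i$ buyer gains $\kappa$ by joining. When $K_i>K_i^*$, a type-$i$ participant gains $\kappa$ by buying. So there are no other equilibria.

Finally, no improving move leads to $A$. An improving move between $J$ and $B$ lowers $\rho$ by one, and a move out of $A$ raises $\rho$ by at most one. Thus $\rho$ plus twice the number of abstainers, an integer in $[0,3N]$, falls with each improving move.
\end{proof}

This proof uses neither~\eqref{E:err} nor~\eqref{E:curv}, so it applies to any error model and any non-negative utility. As with SWAN, the platform must know the clients' types and costs, and the budget statement concerns the equilibrium.

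\section{Evaluation on Exact Instances}\label{S:eval}
This section shows why Theorem~\ref{T:swan} is stated as it is. Both instances have $\sigma^2=0$ and $U(\varepsilon)$ proportional to $1/\varepsilon$. They satisfy~\eqref{E:curv} with equality and belong to the low-heterogeneity regime.

\subsection{An Instance Without a Multiplier}
\begin{example}[Four Clients]\label{X:gap}
Let $\sigma^2=0$, $d\gamma^2=6$, $U(\varepsilon)=5/\varepsilon$, and $\ereq=5/4$. Take three types with $(N_i)=(1,2,1)$, $(D_i)=(2,3,6)$, and $(C_i)=(1,14,20)$.
\end{example}

\begin{proposition}\label{P:gap}
Example~\ref{X:gap} has the unique optimum $\bK^*=(1,1,0)$, with $W^*=1$. For every $\lambda\ge0$ for which SWAN is well defined, the optimal social state is not an equilibrium and has $G>0$.
\end{proposition}

\begin{table}[ht]
\caption{Patterns Meeting the Error Requirement in Example~\ref{X:gap}.}
\label{Tab}
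\centering
\begin{tabular}{ccc}
\toprule
$\bK$&$q(\bK)$&$W(\bK)$\\
\midrule
$(1,1,0)$&$4/5$&$1$\\
$(0,2,0)$&$1$&$-8$\\
$(1,2,0)$&$9/7$&$-23/7$\\
$(0,0,1)$&$1$&$0$\\
$(1,0,1)$&$1$&$-1$\\
$(0,1,1)$&$4/3$&$-22/3$\\
$(1,1,1)$&$3/2$&$-5$\\
$(0,2,1)$&$9/5$&$-12$\\
$(1,2,1)$&$2$&$-9$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proof}
Here $q=K^2/(3K_1+2K_2+K_3)$ and $W=20q-\sum_iC_iK_i$. The requirement is $q\ge4/5$, which excludes $(0,0,0)$, $(1,0,0)$, and $(0,1,0)$, where $q=0$, $1/3$, and $1/2$. Table~\ref{Tab} lists the other nine patterns and identifies the optimum.

Put $\mu=20+\lambda$, so that $L=\mu q-\sum_iC_iK_i-4\lambda/5$. For $z\in\{0,1\}$,
\[
\theta(1,k,z)=\Big(1-\frac k2\Big)L(1,0,z)+\frac k2L(1,2,z).
\]
Consequently,
\begin{align}
\theta(1,1\pm1,0)-\theta(\bK^*)&=\pm(10\mu/21-14),\label{E:d2}\\
\theta(1,1,1)-\theta(\bK^*)&=29\mu/42-20,\label{E:d3}\\
\theta(\bK^*)-L(\bK^*)&=\mu/105.\label{E:gap}
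\end{align}
If $\mu\ne147/5$, then by~\eqref{E:d2} one of the two type-$2$ clients gains by switching between $J$ and $B$. If $\mu=147/5$, then~\eqref{E:d3} equals $3/10$, and the type-$3$ buyer gains by joining. In either case, \eqref{E:cost} and~\eqref{E:gap} give $G=4\tau\mu/105>0$.
\end{proof}

With $L_0=\min_{\cS}L$, SWAN is well defined here for every $\lambda\ge0$, since $L(\boldsymbol0)\le0<1=L(\bK^*)$. Theorem~\ref{T:swan} then shows that no multiplier exists. Moreover, $0<K_2^*<N_2$, so the all-or-none pattern asserted in~\cite[Proposition~1]{Li26} can fail under a binding error requirement.

\subsection{An Instance with a Suboptimal Equilibrium}
\begin{example}[Two Clients]\label{X:two}
Let $\sigma^2=0$, $d\gamma^2=2$, $U(\varepsilon)=12/\varepsilon$, and $\ereq=2$. Take two types with $(N_i)=(1,1)$, $(D_i)=(1,2)$, and $(C_i)=(10,21)$.
\end{example}

\begin{proposition}\label{P:two}
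In Example~\ref{X:two}, $\lambda=0$ is a Lagrange multiplier, and the resulting SWAN mechanism has a strict equilibrium that is not optimal.
\end{proposition}

\begin{proof}
At $(0,0)$, $(1,0)$, $(0,1)$, and $(1,1)$, the values of $W$ are $0$, $2$, $3$, and $1$. All three non-empty patterns meet the error requirement. So $\bK^*=(0,1)$, and $\lambda=0$ is a multiplier. Every pattern is a vertex, whence $\Phi=L=W$ and $L_0\le1$.

Let the type-$1$ client join and the type-$2$ client buy. Each receives $\tau(2-L_0)>0$. A unilateral deviation yields $0$, $-\tau L_0$, or $\tau(1-L_0)$, each of which is smaller. This strict equilibrium has welfare $2<W^*=3$.
\end{proof}

Hence SWAN does not in general provide the uniqueness of equilibrium mentioned after Problem~1 of~\cite{Li26}. By Theorem~\ref{T:target}, Mechanism~\ref{M:target} has only optimal, budget-balanced equilibria on both instances.

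\section{Conclusion}\label{S:con}
When SWAN is well defined and its multiplier exists, the inequalities $L\le\Phi\le\max L$ show that the optimal social state is an equilibrium, with a balanced budget if the optimal welfare is positive. Without a multiplier both conclusions can fail, and even with one there can be suboptimal equilibria. Paying according to the distance from an optimal pattern removes both difficulties for pure equilibria.

Both mechanisms take a solution of Problem~\ref{Pb} and the clients' costs as given. Computing that solution efficiently and eliciting private costs are questions for further work.

\end{document}
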